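# Exact Rank Conditions for Full Law Identification with Categorical Variables and Colluding Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colluders, and more generally colluding paths, rule out non-parametric identification of the full law in graphical missing data models. A particular categorical law may nevertheless be determined by the observed data. Tikka and Karvanen (2024) proposed to decide this by one rank condition for each colluder. We show that their criterion is neither sufficient nor necessary, and we replace it by a rank criterion that is exact at every positive law of a *triangular* graph. Triangular graphs may contain unmeasured confounding and colluding paths, and they include all graphs without colluding paths. The criterion comes with an identifying functional and can be checked in polynomial time. We also prove that no rank criterion can cover all graphs. If any one of the three requirements for triangularity is dropped, deciding non-identifiability becomes complete for the existential theory of the reals, already for a fixed graph with at most four data variables.

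## 1 Introduction

When some values in a dataset are missing, many distributions may explain what was recorded equally well. Graphical missing data models (Fay, 1986; Mohan et al., 2013) narrow down the possibilities by stating which variables may affect each response indicator. A basic question is whether these assumptions determine the *full law*, the joint distribution of the data variables and the indicators.

Nabi et al. (2020) settled the non-parametric version of the question. In a directed acyclic graph (DAG), the obstructions are self-censoring edges and the colluders of Bhattacharya et al. (2020). Under unmeasured confounding, the obstructions are colluding paths. Karvanen (2026) showed that assuming faithfulness for the data variables does not remove such obstructions. Guo and Nabi (2026) gave a non-parametric algorithm for the distribution of the data variables alone.

Rank and completeness assumptions can succeed where the graph alone fails. They are familiar from the use of proxy variables (Kuroki and Pearl, 2014; Miao et al., 2018). Dependence between variables was used to identify self-censoring models by Ma et al. (2003) and Li et al. (2023). The work closest to ours is that of Tikka and Karvanen (2024), who discovered that a colluder with categorical variables can be resolved by a linear system. Their Theorem 2 asserts that one such system for each colluder decides identifiability in every DAG. They leave colluding paths open.

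This paper makes three contributions. First, we give counterexamples to both directions of that theorem, using two of its own example graphs. Second, as the main result, we prove a necessary and sufficient rank condition for triangular graphs (Theorem 1). It treats all colluding paths through a district together, and it lets any variable or indicator serve as a proxy. It covers, for instance, every sequential study in which response depends on earlier answers and earlier response and all indicators are confounded. Third, we prove that a restriction on the graph is unavoidable (Theorem 2). The hardness part of this result parallels a theorem of Dörfler et al. (2024) for linear causal models, where the graph is part of the input.

Section 2 fixes the notation, and Section 3 presents the counterexamples. The rank criterion is proved in Section 4 and illustrated in Section 5. Section 6 establishes its limits, and Section 7 discusses what remains open.

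## 2 Notation and Definitions

Every variable has finitely many categories, and at least two. Let $\mathcal G$ be an acyclic directed mixed graph (ADMG), and let $\mathcal G_{\mathbf A}$ be the subgraph induced by $\mathbf A$. A vertex set is *ancestral* if it contains the parents of its members. A *district* is a connected component with respect to the bidirected edges. We write $\mathbf E^+=\mathbf E\cup\operatorname{pa}(\mathbf E)$.

A distribution $p$ is *Markov* to $\mathcal G$ if every m-separation implies the corresponding conditional independence. For positive $p$, this is equivalent to each of the following (Richardson, 2003).

- **(M1)** If $\mathbf A$ is ancestral and $W\in\mathbf A$ has no children in $\mathbf A$, then $p(W\mid\mathbf A\setminus W)$ is a function of $\mathbf E^+$, where $\mathbf E$ is the district of $W$ in $\mathcal G_{\mathbf A}$.
- **(M2)** If $\mathbf A$ is ancestral, then $p(\mathbf A)$ is a product of functions of the sets $\mathbf E^+$, where $\mathbf E$ ranges over the districts of $\mathcal G_{\mathbf A}$.

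Fix a topological order, and let $\operatorname{pre}(W)$ be the set of predecessors of $W$. Following Tian and Pearl (2002), we attach to a district $\Delta$ of $\mathcal G$ the factor $q_\Delta=\prod_{W\in\Delta}p(W\mid\operatorname{pre}(W))$.

This factor does not depend on the order. Indeed, any two topological orders are linked by exchanges of consecutive vertices. If the two vertices share a district, the product of their terms is unchanged. Otherwise (M1) makes them independent given their predecessors, so neither term changes. Listing an ancestral set $\mathbf A$ first therefore gives

$$\sum_{\Delta\setminus\mathbf A}q_\Delta=\prod_{W\in\Delta\cap\mathbf A}p(W\mid\operatorname{pre}(W)\cap\mathbf A).\tag{1}$$

## 3 Missing Data Models

The *data variables* $\mathbf V$ consist of fully observed variables $\mathbf O$ and partially observed variables $X_1,\dots,X_K$. The value of $X_j$ is recorded exactly when the binary indicator $R_j$ equals 1. A *missing data ADMG* has vertex set $\mathbf V\cup\mathbf R$ and no directed edge from $\mathbf R$ to $\mathbf V$. We omit the deterministic observed proxies.

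A *full law* is a strictly positive distribution $p(v,r)$ that is Markov to $\mathcal G$. Its margin $p(v)$ is the *target law*. For $S\subseteq\{1,\dots,K\}$, let $r^S$ be the response pattern whose zeros are exactly $S$. The *observed data law* consists of the tables $\sum_{x_S}p(v,r^S)$.

**Definition 1 (Identifiability).** A full law is *identifiable* if no other full law with the same graph and categories has the same observed data law.

A *colluder* is a structure $X_j\to R_k\leftarrow R_j$. A *colluding path* is a path between $X_j$ and $R_j$ whose inner vertices are all colliders. Such a path exists exactly when $X_j,R_j\in\Delta^+$ for some district $\Delta$.

The criterion of Tikka and Karvanen (2024, Theorem 2) forbids edges $X_j\to R_j$ and makes two demands on each colluder $X_j\to R_k\leftarrow R_j$. The indicator $R_j$ must be independent of $X_k$ given all other variables. In addition, the *colluder matrix* must have full column rank. Up to a positive scalar, this is the matrix of complete-case probabilities of $X_k$ given $X_j$, with the other data variables held fixed.

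### 3.1 Non-identifiable Model with Full-Rank Colluder Matrices

Consider the DAG of their Figure 2(e), in which $X\to Y\leftarrow Z$ and the parents of $R_Y$ are $X,Z,R_X,R_Z$. Let these four parents be independent and uniform on $\{0,1\}$. Let $Y$ be binary, and for $|\varepsilon|<1/2$ set

$$p(Y=1\mid x,z)=\frac{1+x+z}{4},\qquad p(R_Y=1\mid x,z,r_X,r_Z)=\frac12+\varepsilon(-1)^{x+z}(1-r_X)(1-r_Z).$$

Both colluders meet the independence requirement, and all colluder matrices have rank 2. The parameter $\varepsilon$ acts only when $X$ and $Z$ are both missing. Since $\sum_{x,z}(-1)^{x+z}p(y\mid x,z)=0$ for each $y$, the observed data law does not depend on $\varepsilon$. The criterion is therefore not sufficient.

### 3.2 Identifiable Model with Rank-Deficient Colluder Matrices

We call the DAG of their Figure 2(f) the *fork*. Its edges are

$$Y\leftarrow X\to Z,\qquad X\to R_Y\leftarrow R_X,\qquad X\to R_Z\leftarrow R_X.$$

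The distribution of $R_X$ is observed. The stratum $R_X=1$ determines the target law and the response probabilities in that stratum. The only remaining unknowns are

$$a(x)=p(R_Y=1\mid x,R_X=0),\qquad b(x)=p(R_Z=1\mid x,R_X=0).$$

Two functions $a',b'$ with values in $(0,1)$ give the same observed data law as $a,b$ exactly when, for all $y$ and $z$,

$$\sum_xp(x,y)(a'-a)=0,\qquad\sum_xp(x,z)(b'-b)=0,\qquad\sum_xp(x)p(y\mid x)p(z\mid x)(a'b'-ab)=0.\tag{2}$$

Let $X$ take the values $1,2,3$ with probabilities $\frac14,\frac12,\frac14$. Let $Y$ and $Z$ be binary with $p(Y=1\mid x)=p(Z=1\mid x)=x/4$. Take $a=(\alpha,\alpha,\alpha)$ and $b=(\frac34,\frac14,\frac34)$, and set the other response probabilities to $\frac12$.

The functions $1,x,x^2$ span $\mathbb R^3$, so the last equation in (2) says that $a'b'=ab$. The first two say that $a'-a$ and $b'-b$ are multiples of $(1,-1,1)$. Hence $a'=\alpha(u,w,u)$, where

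$$u+w=2,\qquad 3/u+1/w=4.\tag{3}$$

The solutions are $(1,1)$ and $(\frac32,\frac12)$. The second gives $b'\equiv\frac12$ and is admissible exactly when $3\alpha/2<1$. Thus

$$\text{the full law is identifiable if and only if }\alpha\ge 2/3.\tag{4}$$

The colluder matrices have three columns and two rows, so the criterion is not necessary.

## 4 Colluding Paths and Categorical Variables

We use a topological order that lists $\mathbf V$ first, and we number the indicators in this order. Put $\pi_k=p(r_k\mid v,r_1,\dots,r_{k-1})$. Let $N_k=\{j:X_j\in\mathbf E^+\}$, where $\mathbf E$ is the district of $R_k$ in the subgraph induced by $\mathbf V\cup\{R_1,\dots,R_k\}$. By (M1), $\pi_k$ depends on $x$ only through $x_{N_k}$. In a DAG, $N_k$ indexes the partially observed parents of $R_k$.

A *block* is a nonempty set $D=\{k:R_k\in\Delta\}$, where $\Delta$ is a district of $\mathcal G$. For this block we define

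$$Q_D=\prod_{k\in D}\pi_k,\qquad I_D=\{j:R_j\in\Delta^+\},\qquad T_D=\{j:X_j\in\Delta^+\}.$$

Then $p(v,r)=p(v)\prod_DQ_D$, and $Q_D$ is a function of $(o,x_{T_D},r_{I_D})$. We call $D$ *colluded* if $I_D\cap T_D\ne\emptyset$. A graph has a colluding path exactly when it has a colluded block.

The *block graph* has an arrow $D\to E$ whenever $I_D\cap T_E\neq\emptyset$. Such an arrow means that an indicator appearing in $Q_D$ can hide an argument of $Q_E$.

**Definition 2 (Triangular graph).** A missing data ADMG is *triangular* if the order can be chosen so that the following hold for every strongly connected component $\mathcal C$ of the block graph that contains a colluded block $D$.

- **(T1)** $D$ is the only colluded block in $\mathcal C$.
- **(T2)** Any two indicators of $D$ are joined by a bidirected edge.
- **(T3)** If $j$ and $k$ lie in blocks of $\mathcal C$ and $j\in N_k$, then $j<k$.

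For a triangular graph we always use such an order. Nothing is required of the other components, so every graph without colluding paths is triangular. In a DAG, (T2) is vacuous.

### 4.1 Block Equations

We first describe how one factor $Q_D$ may vary while the others stay fixed. Let $D$ satisfy (T2), and let $\Delta$ be its district. Then $q_\Delta=gQ_D$, where $g=\prod_{W\in\Delta\cap\mathbf V}p(W\mid\operatorname{pre}(W))$ is determined by the target law. For a function $Q$ of $\Delta^+$ and an ancestral set $\mathbf A$, put

$$Q^{\mathbf A}=\sum_{\Delta\setminus\mathbf A}gQ\Big/\sum_{(\Delta\cap\mathbf V)\setminus\mathbf A}g.$$

By (T2), the indicators of $D$ that belong to $\mathbf A$, if any, lie in a single district $\mathbf E_{\mathbf A}$ of $\mathcal G_{\mathbf A}$. Consider the following constraints, which are linear in $Q$.

- **(C)** For every ancestral $\mathbf A$, we have $Q^{\mathbf A}=1$ if $\mathbf A$ contains no indicator of $D$, and otherwise $Q^{\mathbf A}$ is a function of $\mathbf E_{\mathbf A}^+$ alone.

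**Lemma 1.** *The factor $Q_D$ satisfies (C). Conversely, if $Q>0$ satisfies (C), then $p^*=pQ/Q_D$ is a full law with the same target law as $p$.*

*Proof.* Apply (1) to $\mathbf A$ and to the ancestral set $\mathbf A\cap\mathbf V$. This gives

$$Q_D^{\mathbf A}=\prod_{R_k\in\Delta\cap\mathbf A}p(R_k\mid\operatorname{pre}(R_k)\cap\mathbf A),$$

and (C) follows from (M1).

For the converse, let $q^*_\Delta=gQ$, and let $q^*_{\Delta'}=q_{\Delta'}$ for the other districts. By (1), (M1) and (C), each sum $\sum_{\Delta'\setminus\mathbf A}q^*_{\Delta'}$ is a product of functions of sets $\mathbf E^+$, where $\mathbf E\subseteq\Delta'$ is a district of $\mathcal G_{\mathbf A}$. We claim that

$$p^*(\mathbf A)=\prod_{\Delta'}\ \sum_{\Delta'\setminus\mathbf A}q^*_{\Delta'}$$

for every ancestral $\mathbf A$. This holds for the whole vertex set. A vertex without children in $\mathbf A$ occurs only in the factor of its own district, so the formula persists when that vertex is summed out. Every ancestral set is reached by such deletions, which proves the claim. Taking $\mathbf A=\mathbf V$ gives $p^*(v)=p(v)$, and the general case gives (M2). ∎

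The constant $2^{-|D|}$ satisfies (C). The solutions of (C) therefore form an affine space $2^{-|D|}+\mathcal H_D$, which depends only on the graph and the target law. If no bidirected edge meets $R_k$, then $\mathcal H_{\{k\}}$ consists of all functions $(2r_k-1)f(\operatorname{pa}(R_k))$.

Let $\mathcal F_D$ consist of $D$ and all blocks reachable from $D$ in the block graph, and let $H_D=\bigcup_{E\in\mathcal F_D}I_E$. For a function $h$ of $\Delta^+$ and for $S\subseteq H_D$, define the tables

$$(\Lambda_Dh)_S=\sum_{x_S}p(v)\,h(v,r^S)\prod_{E\in\mathcal F_D\setminus\{D\}}Q_E(v,r^S),\qquad(\beta_D)_S=\frac{\sum_{x_S}p(v,r^S)}{\prod_{E\notin\mathcal F_D}Q_E(v,r^S)}.$$

**Lemma 2 (Block equations).** *We have $\Lambda_DQ_D=\beta_D$. If $\Lambda_Dh=0$, then replacing $Q_D$ by $Q_D+h$ changes no table of the observed data law.*

*Proof.* No arrow leaves $\mathcal F_D$, so

$$T_E\cap H_D=\emptyset\quad\text{for all }E\notin\mathcal F_D.\tag{5}$$

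These factors $Q_E$ can thus be taken out of a sum over $x_S$ when $S\subseteq H_D$. This proves the first claim.

Now let $S$ be arbitrary and put $S_0=S\cap H_D$. The function $h$ and the factors in $\mathcal F_D$ take the same values at $r^S$ and $r^{S_0}$. By (5), the table of the pattern $r^S$ changes by

$$\sum_{x_{S\setminus S_0}}(\Lambda_Dh)_{S_0}\prod_{E\notin\mathcal F_D}Q_E(v,r^S)=0.\qquad∎$$

Choose a basis $h_1,\dots,h_d$ of $\mathcal H_D$ and write $Q_D=2^{-|D|}+\sum_is_ih_i$. The block equations become

$$\mathbf M_D\,\mathbf s=\mathbf b_D,$$

where the *block matrix* $\mathbf M_D$ has columns $\Lambda_Dh_1,\dots,\Lambda_Dh_d$, and $\mathbf b_D=\beta_D-\Lambda_D2^{-|D|}$.

### 4.2 Identification of the Missingness Mechanism

A large part of the mechanism needs no rank condition. To show this, we combine reweighting, as in Bhattacharya et al. (2020), with the *no self-censoring theorem* (Shpitser, 2016; Sadinle and Reiter, 2017; Malinsky et al., 2022). That theorem concerns positive laws in which each $R_j$ is independent of $X_j$ given all other variables. It states that two such laws with the same observed data law are equal.

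**Lemma 3.** *In a triangular graph, the observed data law determines each $Q_E(v,r)$ at all arguments with $r_{T_E}=1$. In particular, it determines the target law and the factors of all blocks that are not colluded.*

*Proof.* We use induction over the strongly connected components of the block graph, taking ancestors first. Fix a component $\mathcal C$. Let $\mathcal U$ be the set of blocks outside $\mathcal C$ from which $\mathcal C$ is reachable. Put $U=\bigcup_{E\in\mathcal U}T_E$ and $N=\bigcup_{E\in\mathcal C}T_E$. The definition of the arrows gives

$$U\cap I_E=\emptyset\ \text{ for }E\notin\mathcal U,\qquad N\cap I_E=\emptyset\ \text{ for }E\notin\mathcal U\cup\mathcal C.\tag{6}$$

Let $\tilde p$ arise from $p(v)\prod_k\pi_k$ by replacing $\pi_k$ with $\frac12$ for every $k$ in a block of $\mathcal U$. We first show that the observed data law of $\tilde p$ is determined by that of $p$.

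When $r_U=1$, the ratio $\tilde p/p$ is a constant divided by $\prod_{E\in\mathcal U}Q_E$. By induction, it is a known function of recorded values. This gives the tables of $\tilde p$ with $r_U=1$. By (6), $\tilde p(v,r)$ does not depend on $r_U$. Its other tables are therefore obtained from these by summing out coordinates of $x_U$.

Suppose that $\mathcal C$ contains a colluded block, and let $k$ lie in a block of $\mathcal C$. By (6), each $j\in N_k$ lies in a block of $\mathcal U\cup\mathcal C$. By (T3), the members of $J=\{j\in N_k:j\ge k\}$ lie in blocks of $\mathcal U$. Under $\tilde p$, the vector $R_J$ is thus independent of $(\mathbf V,R_1,\dots,R_k)$. Hence

$$\pi_k=\tilde p(r_k\mid o,x_{N_k},r_1,\dots,r_{k-1},R_J=1).$$

When $r_{N_k}=1$, every variable on the right is recorded. This proves the claim for $\mathcal C$, because $N_k\subseteq T_E$ for $k\in E$.

Suppose instead that $\mathcal C$ contains no colluded block. Summing out the partially observed variables outside $N$ gives

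$$\tilde p(o,x_N,r)=\phi(o,x_N,r)\prod_{E\in\mathcal C}Q_E,$$

where $\phi$ does not depend on $r_N$ by (6). For $j\in N$, no factor involves both $x_j$ and $r_j$. The no self-censoring theorem therefore determines this margin, with $\mathbf O$ and the indicators outside $N$ treated as fully observed variables. For $k$ in a block of $\mathcal C$, we then obtain $\pi_k=\tilde p(r_k\mid o,x_N,r_1,\dots,r_{k-1})$. This completes the induction.

If $E$ is not colluded, $Q_E$ does not depend on $r_{T_E}$, so it is determined everywhere. Finally, $p(v)=p(v,r^\emptyset)/\prod_EQ_E(v,r^\emptyset)$. ∎

### 4.3 Identification of the Full Law

Lemma 3 passes through the block graph along its arrows. The colluded blocks are resolved by a second pass in the opposite direction.

**Theorem 1.** *A full law of a triangular missing data ADMG is identifiable if and only if $\mathbf M_D$ has full column rank for every colluded block $D$. In that case the colluded factors are obtained successively, descendants first, as*

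$$Q_D=2^{-|D|}+\sum_is_ih_i,\qquad\mathbf s=(\mathbf M_D^\top\mathbf M_D)^{-1}\mathbf M_D^\top\mathbf b_D.$$

*In an arbitrary missing data ADMG, the rank condition remains necessary for every block that satisfies (T2).*

*Proof.* Suppose that $D$ satisfies (T2) and that $\mathbf M_D$ lacks full column rank. Then $\Lambda_Dh=0$ for some nonzero $h\in\mathcal H_D$. For small $\varepsilon\neq0$, the function $Q_D+\varepsilon h$ is positive and satisfies (C). By Lemma 1, it defines a full law different from $p$. By Lemma 2, this law has the same observed data law. This proves necessity in every graph.

Now let the graph be triangular and assume the rank conditions. Let $p'$ be any full law with the same observed data law as $p$. By Lemma 3, the two laws share the target law, the spaces $\mathcal H_D$ and all factors that are not colluded. By (5) and Lemma 3, they also share every $\beta_D$.

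Take a colluded block $D$. Assume inductively that $Q'_E=Q_E$ for the colluded blocks in all other components reachable from $D$. By (T1), these include all colluded members of $\mathcal F_D\setminus\{D\}$. Thus $p$ and $p'$ have the same map $\Lambda_D$, and Lemma 2 gives $\Lambda_D(Q'_D-Q_D)=0$. By Lemma 1, $Q'_D-Q_D\in\mathcal H_D$. The rank condition forces $Q'_D=Q_D$, and so $p'=p$. The displayed formula is the unique solution of the block equations. ∎

The criterion can be checked from the observed data law, because each block matrix is known once the earlier ones have passed the test. For a fixed graph, the check takes time polynomial in the size of the table.

In two common situations, the criterion involves the target law alone. We say that $\mathbf U$ is *complete for* $\mathbf T$ if $E[f(\mathbf T)\mid\mathbf U]=0$ implies $f=0$. Equivalently, for each value of $\mathbf T\cap\mathbf U$, the matrix $p(\mathbf U\setminus\mathbf T\mid\mathbf T)$ has full column rank, with columns indexed by the values of $\mathbf T\setminus\mathbf U$. We call a graph *sequential* if no bidirected edge joins $\mathbf V$ to $\mathbf R$ and every directed edge from $X_j$ or $R_j$ to $R_k$ has $j<k$.

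**Corollary 1.** *Let $\mathcal G$ be sequential with no bidirected edges between indicators. Suppose that, for each $j$, at most one indicator is a child of $X_j$ or $R_j$. Put $B_k=\{j:R_j\to R_k\}$. Then a full law is identifiable if and only if $\mathbf V\setminus X_{B_k}$ is complete for $\operatorname{pa}(R_k)\cap\mathbf V$ for every $k$.*

*Proof.* An arrow $\{k\}\to\{l\}$ with $l\ne k$ can only come from an edge $X_k\to R_l$, so $k<l$. All components are thus single blocks, and the graph is triangular. The completeness condition is trivial when $\{k\}$ is not colluded.

For a colluded block, write $h\in\mathcal H_{\{k\}}$ as $(2r_k-1)f_S$. Here $S=\{j\in B_k:r_j=0\}$, and the $f_S$ are arbitrary functions of $\operatorname{pa}(R_k)\cap\mathbf V$. No other factor $Q_E$ depends on $x_{B_k}$. Hence $\Lambda_{\{k\}}h=0$ exactly when $\sum_{x_S}p(v)f_S=0$ for all $S\subseteq B_k$. A solution for any $S$ is also a solution for $S=B_k$. The kernel is therefore trivial exactly when the stated completeness holds. ∎

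**Corollary 2.** *Let $\mathcal G$ be sequential with a bidirected edge between every two indicators. For nonempty $J$, let $\mathbf T_J$ be the set of data variables that are parents of an indicator in $R_J$ or of an indicator that is an ancestor of $R_J$. Then a full law is identifiable if and only if $\mathbf O\cup X_J$ is complete for $\mathbf T_J$ for every such $J$.*

*In all cases, the full laws with the same observed data law form the relative interior of a polytope. Its dimension is the sum over $J$ of the nullities of the maps $f\mapsto E[f(\mathbf T_J)\mid\mathbf O,X_J]$.*

*Proof.* There is a single block $D$, the graph is triangular, and $g=1$. We use the Möbius coordinates $\theta_J(v)=\sum_{r:\,r_J=1}h(v,r)$, as in Drton and Richardson (2008). By inclusion and exclusion, the margin of $h$ on a set of indicators corresponds bijectively to the $\theta_J$ with $R_J$ inside that set. Thus $h\in\mathcal H_D$ exactly when $\theta_\emptyset=0$ and each other $\theta_J$ is a function of $\mathbf T_J$.

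Let $S$ be the complement of $J$. Then $\sum_{x_S}p(v)\theta_J$ equals $(\Lambda_Dh)_S$ plus margins of the tables $(\Lambda_Dh)_{S'}$ with $S'\subsetneq S$. By induction on $S$, we have $\Lambda_Dh=0$ exactly when $E[\theta_J\mid\mathbf O,X_J]=0$ for all $J$. The kernel is thus the direct sum of the stated null spaces. By Lemmas 1–3, the laws with the same observed data law are the positive tables $p(v)(Q_D+h)$ with $h$ in this kernel. ∎

Adding bidirected edges enlarges the model. The conditions of Corollary 2 are therefore sufficient in every sequential graph, whether triangular or not.

## 5 Examples

Write $m_X$ for the number of categories of $X$.

*Two colluders at one indicator.* In the graph of Section 3.1, Corollary 1 gives the exact condition $\operatorname{rank}p(Y\mid X,Z)=m_Xm_Z$. No full law of that graph is identifiable when all variables are binary.

*Two successive colluders.* Figure 2(d) of Tikka and Karvanen (2024) consists of $X\to Y\to Z$, $X\to R_Y\leftarrow R_X$ and $Y\to R_Z\leftarrow R_Y$. The exact conditions are $\operatorname{rank}p(Y\mid X)=m_X$ and $\operatorname{rank}p(X,Z\mid Y)=m_Y$. They hold for almost every law with $(m_X,m_Y,m_Z)=(2,4,2)$, although the second colluder matrix is then always rank deficient.

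*An indicator as a proxy.* Let the only edges be $X\to R_Y\leftarrow R_X$ and $X\to R_Z$, with $X$ binary. The kernel of the block matrix is given by $\sum_xp(x)p(r_Z\mid x)f(x)=0$ for $r_Z=0,1$. The full law is thus identifiable exactly when $R_Z$ depends on $X$, even though the data variables are mutually independent.

*Confounded indicators.* Take three waves with an unrestricted target law, edges $X_1\to R_2$ and $X_2\to R_3$, and all indicators confounded. There are no colluders, but there are colluding paths such as $X_1\to R_2\leftrightarrow R_1$. By Corollary 2, identifiability is equivalent to

$$\operatorname{rank}p(X_2\mid X_1)=m_{X_1},\quad\operatorname{rank}p(X_3\mid X_2)=m_{X_2},\quad\operatorname{rank}p(X_3\mid X_1,X_2=x_2)=m_{X_1}\ \text{ for all }x_2.$$

*A colluding path through a covariate.* Let $X\to Y$ and $X\to O\leftrightarrow R_Y\leftarrow R_X$, with $O$ fully observed. The space $\mathcal H_{\{Y\}}$ consists of the functions $(2r_Y-1)f(x,o,r_X)$ for which $\sum_op(o\mid x)f$ does not depend on $x$. The kernel equations are $f(x,o,1)=0$ and $\sum_xp(x,y)p(o\mid x)f(x,o,0)=0$.

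If $\operatorname{rank}p(Y\mid X)=m_X$, they force $f=0$, and the law is identifiable. Otherwise choose $\phi\ne0$ with $\sum_xp(x,y)\phi(x)=0$, and $\chi\neq0$ with $\sum_o\chi(o)=0$. Then $f(x,o,0)=\phi(x)\chi(o)/p(o\mid x)$ gives a nonzero solution, and the law is not identifiable.

## 6 Limits of Rank Conditions

By a *rank criterion* for a given graph and given categories, we mean a finite Boolean combination of statements $\operatorname{rank}\mathbf M=d$. The entries of each $\mathbf M$ may be any rational functions of the full law that are defined throughout the model.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. We consider three graphs, where $\mathcal G_i$ violates only the requirement (T$i$).

- $\mathcal G_1$ is the fork of Section 3.2.
- $\mathcal G_2$ is the fork with a further partially observed variable $W$ and edges $X\to W$ and $R_Y\leftrightarrow R_W\leftrightarrow R_Z$.
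- $\mathcal G_3$ is a complete DAG on $X$, $Y$ and a fully observed $O$, together with $X\to R_Y\leftarrow R_X\leftarrow Y$. This is the criss-cross structure of Nabi and Bhattacharya (2023) with one added variable.

**Theorem 2.**

*(a) No rank criterion characterizes identifiability in the fork, even for ternary $X$ and binary $Y$ and $Z$.*

*(b) For each of $\mathcal G_1,\mathcal G_2,\mathcal G_3$, deciding whether a full law given as a rational table is non-identifiable is $\exists\mathbb R$-complete.*

*Proof.* Along the family of Section 3.2, every minor of every matrix in a rank criterion is a rational function of $\alpha$. Each rank is therefore constant outside a finite set. The criterion then holds on a finite or cofinite subset of $(0,1)$, which contradicts (4). Part (b) is proved in the Appendix. ∎

## 7 Conclusion

In a triangular graph, identifiability of a categorical full law is a question of linear algebra, with one matrix for each colluded block. This corrects the criterion of Tikka and Karvanen (2024) on that class and extends it to colluding paths. Theorem 2 shows that no choice of matrices could repair the criterion for all DAGs.

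The fork shows what the earlier conditions do capture. By Corollary 2, its two colluder matrices have full rank exactly when the law stays identifiable after all indicators are allowed to be confounded.

We have not classified all graphs that admit a rank criterion. Theorem 2 says that none of (T1)–(T3) can simply be deleted, but some graphs outside the class may still be tractable. Our model for an ADMG is also the one defined by m-separation. Sufficiency in Theorem 1 passes to smaller models, such as hidden variable models, whereas their additional constraints could affect necessity.

## Appendix: Details of the Hardness Constructions (Theorem 2)

For a fixed graph, the Markov property amounts to polynomially many quadratic equations in the cells of the table. Agreement of observed data laws is linear. The existence of a second positive table with these properties is therefore a problem in $\exists\mathbb R$. It remains to prove hardness.

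### A.1 Reciprocal Systems

It is $\exists\mathbb R$-complete to decide whether integer polynomials $f_i(z)$ of degree at most two have a common zero in the closed unit ball (Schaefer, 2013). Such a zero exists exactly when the quadratic forms $z_0^2f_i(z/z_0)$ and $\|z\|^2+z_*^2-z_0^2$ have a common nonzero real zero. We may thus start from a family of quadratic forms, which we call *solvable* if it has such a zero.

We encode squares by sums and reciprocals, an idea taken from Abrahamsen et al. (2018). Write each form as $\sum_\ell c_\ell\ell^2$ with rational coefficients, where $\ell$ ranges over the linear forms $z_i$ and $z_i+z_j$, $i<j$. Introduce positive unknowns $t^+_\ell,t^-_\ell,t^0_\ell$ and impose

$$t^+_\ell+t^-_\ell=2,\qquad t^+_{z_i+z_j}=t^+_{z_i}+t^+_{z_j}-1,\qquad\sum_\ell c_\ell(t^0_\ell-1)=0,\qquad\frac1{t^+_\ell}+\frac1{t^-_\ell}=\frac2{t^0_\ell},$$

with one equation of the third kind for each form. Setting $z_i=t^+_{z_i}-1$, these equations say that $t^\pm_\ell=1\pm\ell(z)$, that $t^0_\ell=1-\ell(z)^2$, and that all forms vanish at $z$.

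Let $n$ be the number of unknowns. The system has the shape

$$L(t-\mathbf 1)=0,\qquad M(1/t)=0,\tag{7}$$

where $M\mathbf 1=0$ and the reciprocal is taken coordinatewise. If the family is not solvable, $t=\mathbf 1$ is the only positive solution. If it is solvable, scaling $z$ gives other solutions arbitrarily close to $\mathbf 1$.

We also use the following device. Given rational functions $f_0>0,f_1,\dots,f_N$ on a finite set, choose a rational $\eta>0$ with $\eta\max_s|f_s|<\min f_0$. The $2N$ functions $(f_0\pm\eta f_s)/(2N)$ are positive, sum to $f_0$, and have the same span as $f_0,\dots,f_N$.

### A.2 The Graph $\mathcal G_1$

Let $X$ be uniform on the pairs $(i,c)$ with $1\le i\le n+2$ and $c\in\{1,2,3\}$, and let $e_{ic}$ be the unit vectors. Using the device with $f_0=\mathbf 1$, choose $p(y\mid x)$ so that the vectors $p(y\mid\cdot)$ span the same space as

$$\mathbf 1,\qquad\text{all }e_{ic}-e_{ic'},\qquad\sum_{i\le n}L_{si}e_{i1}\ \text{ for each row }s.$$

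Choose $p(z\mid x)$ in the same way with $M$ in place of $L$. Put $a\equiv\frac34$. Put $b=\frac34$ for $i\le n+1$ and $b=\frac14$ for $i=n+2$. Set the other response probabilities to $\frac12$.

The pointwise product of $e_{i1}-e_{i2}$ and $e_{i1}-e_{i3}$ is $e_{i1}$, and every unit vector arises in this manner. The last equation of (2) therefore says that $a'=at$ and $b'=b/t$ for a positive function $t$. The first two equations say that $t$ depends only on $i$, that $(t_1,\dots,t_n)$ solves (7), and that

$$\sum_{i\le n+2}(t_i-1)=0,\qquad3\sum_{i\le n+1}(1/t_i-1)+(1/t_{n+2}-1)=0.\tag{8}$$

If the family is not solvable, then $t_1=\dots=t_n=1$, and (8) reduces to (3) for $(t_{n+1},t_{n+2})$. The second solution of (3) would give $a'=\frac98$ at $i=n+1$. The law is thus identifiable.

Suppose that the family is solvable. At $t=\mathbf 1$, the Jacobian of (8) with respect to $(t_{n+1},t_{n+2})$ has determinant 2. By the implicit function theorem, every solution of (7) close to $\mathbf 1$ extends to a solution of (8) close to $\mathbf 1$. Then $a'$ and $b'$ take values in $(0,1)$. Hence there are other full laws, arbitrarily close to $p$, with the same observed data law.

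### A.3 The Graph $\mathcal G_2$

Extend the law $p$ of Section A.2 by a positive invertible matrix $p(w\mid x)$ and an independent uniform $R_W$.

Suppose that the family is solvable, and take another law $p'>p/2$ of the fork with the same observed data law. Define a table equal to $p(w\mid x)\,p/2$ when $R_W=1$, and to $p(w\mid x)(p'-p/2)$ when $R_W=0$. It has the same observed data law as the extension of $p$.

This table satisfies (M2) for three reasons. Its margin without $R_W$ is $p(w\mid x)p'$. The indicator $R_W$ is independent of $(\mathbf V,R_X)$, since $p$ and $p'$ agree on $(X,Y,Z,R_X)$. Finally, the law of $(R_Y,R_Z,R_W)$ given $(\mathbf V,R_X)$ depends only on $(X,R_X)$. So the extension is not identifiable.

Suppose that the family is not solvable. By Section A.2, the observed data law determines the margin without $W$ and $R_W$. Since $W$ is independent of all other variables given $X$, the complete cases determine $p(w\mid x)$. Inverting this matrix recovers $p(x,r)$ for $r_W=1$, and subtraction recovers it for $r_W=0$. As $(Y,Z,W)$ is independent of $\mathbf R$ given $X$, the extension is identifiable.

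### A.4 The Graph $\mathcal G_3$

Let $X$ and $Y$ take values in $\{1,\dots,n+1\}$, and append a zero column to $L$ and $M$. The matrix $B=(I+\mathbf 1\mathbf 1^\top)/(n+2)$ is positive and invertible, and $B\mathbf 1=\mathbf 1$. Using the device with $f_0=B_{yx}/(n+1)$, choose the target law so that the functions $p(\cdot,\cdot,o)$ span the same space as

$$B_{yx},\qquad B_{yx}L_{sy}\ \text{ for each row of }L,\qquad(MB)_{sx}\ \text{ for each row of }M.$$

Set all response probabilities to $\frac12$.

Any full law $p'$ with the same observed data law has $p'(R_Y=1\mid x,R_X=1)=\frac12$, and hence $p'(x,y,o,R_X=1)=p(x,y,o)/2$. It is therefore specified by

$$t_y=\frac{p'(R_X=0\mid y)}{p'(R_X=1\mid y)}>0,\qquad c_x=2p'(R_Y=1\mid x,R_X=0)\in(0,2).$$

The remaining observed tables agree exactly when

$$\sum_xp(x,y,o)(t_yc_x-1)=0\ \text{ for all }y,o,\qquad\sum_{x,y}p(x,y,o)(t_y-1)=0\ \text{ for all }o.$$

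Conversely, every solution in these ranges defines a full law, with target law $p(x,y,o)(1+t_y)/2$.

Substituting the first spanning function gives $Bc=1/t$ and $\sum_y(t_y-1)=0$. The other two kinds add exactly the equations (7). Thus $t_{n+1}$ and $c$ are continuous functions of a solution of (7), and all their coordinates equal 1 at the trivial solution. The full law is non-identifiable exactly when the family is solvable.

All three constructions take polynomial time, which completes the proof of Theorem 2. ∎
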